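\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Randomized Augmentation and Additive Preprocessing with Random Signs and Other Subgaussian Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{itemize}
\item Pan and Zhao proved that a normalized matrix of numerical nullity $r$ is likely to become well-conditioned after $q\ge r$ Gaussian columns are appended to it, or a product of two Gaussian matrices of width $q$ is added. They asked whether other distributions do as well.
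\item We prove that every subgaussian distribution does, random signs included. This holds for every input matrix and every $q\ge r$, so no oversampling is needed.
\item The price is an additional failure probability that is exponentially small in $q$ (for $q$ up to the size of the input). For random signs this price is unavoidable.
\item Our bounds for additive preprocessing are of smaller order than those of Pan and Zhao, even for the Gaussian law. We also extend their dual estimates to inputs with subgaussian factors.
\item All this follows from a sharp tail estimate for the smallest singular value of a shifted subgaussian matrix restricted to an arbitrary subspace. The estimate does not depend on the ambient dimension. It contains theorems of Rudelson and Vershynin and of Jain, Sah and Sawhney as special cases.
\end{itemize}
\end{abstract}

\paragraph{\bf Math. Subject Classification:} 65F35, 15A12, 60B20

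\paragraph{\bf Key Words:} Augmentation; Additive preprocessing; Subgaussian matrices; Smallest singular value; Duality

\section{Introduction}

\subsection{Gaussian augmentation and its limits: outline}

The smallest singular value of a $q\times r$ Gaussian matrix, $q\ge r$, has order $d/\sqrt q$ for $d=q-r+1$, and its lower tail decays with the exponent $d$ \cite{E88,CD05}. Pan and Zhao \cite{PZ} carried this fact over to an arbitrary matrix $A$ of norm 1, numerical rank $\rho$, and numerical nullity $r$. They bounded the condition numbers of
$$K=(U~|~A),\qquad K=\begin{pmatrix}W&V^T\\U&A\end{pmatrix},\qquad C=A+UV^T$$
for Gaussian $U$, $V$, $W$. These maps are called {\em western augmentation}, {\em northwestern augmentation}, and {\em additive preprocessing}.

Their proofs rotate $A$ to diagonal form, which requires the orthogonal invariance of the Gaussian law. In \cite[Section 6.1]{PZ} they ask whether the results survive for sparse, structured, or non-Gaussian preprocessors. They give two partial answers. Subsampled Fourier matrices work for all inputs, but need at least order $r\log r$ columns. Fixed preprocessors work for inputs that have Gaussian factors, which is their {\em dual} setting.

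\subsection{Subgaussian preprocessing}

We answer the question for independent identically distributed (i.i.d.) subgaussian entries. Fix $L\ge2$ and a real random variable $\xi$ such that
$$\E\xi=0,\qquad \E\xi^2=1,\qquad \E\exp(\xi^2/L^2)\le2.$$
A {\em $\xi$-matrix} is filled with independent copies of $\xi$. Examples are Gaussian matrices, matrices of random signs, and scaled sparse sign matrices of any fixed density. The letters $c$ and $\Gamma$ denote small and large positive constants that depend only on $L$ and may change from line to line.

Call a $q\times r$ matrix $B$ {\em admissible} if
$$B=B_0+B_1,\qquad \|B_0\|\le L\sqrt{\max\{q,r\}},\qquad \rank B_1\le(1-1/L)\min\{q,r\}.$$
The norm of $B_1$ is not restricted.

\begin{theorem}\label{main}
Let $X$ be a $q\times n$ $\xi$-matrix, $F$ a fixed $n\times r$ matrix with orthonormal columns, and $B$ a fixed admissible $q\times r$ matrix. Write $h=\max\{q,r\}$ and $d=|q-r|+1$. Then, for all $\epsilon\ge0$,
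$$\Prob\Big\{\sigma_{\min}(XF+B)\le\frac{\epsilon d}{\sqrt h}\Big\}\le(\Gamma\epsilon)^d+\Gamma e^{-ch}.$$
\end{theorem}

The bound involves neither $n$ nor $F$, and its scale and exponent are the Gaussian ones. Thus it can replace orthogonal invariance in the analysis of preprocessing. The table shows the orders of the resulting bounds, at a fixed failure probability, for an $n\times n$ input, $r=n-\rho$, and $r\le q\le n$. In the last column $q$ must exceed a constant.

\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & \cite{PZ}, Gaussian & here, subgaussian\\\hline
$\sigma_\rho(A)\|(U~|~A)^+\|$ & $\sqrt n\max\{1,\sqrt q/d\}$ (Thm. 4.1) & $\sqrt{nq}/d$\\\hline
$\sigma_\rho(A)\|C^{-1}\|$, $q=r$ & $nr$ (Thm. 5.3) & $r\sqrt{nr}$\\\hline
$\sigma_\rho(A)\|C^{-1}\|$, $q=2r$ & above $(nr)^2$ (Thm. 5.4) & $\sqrt{nr}$\\\hline
\end{tabular}
\end{center}

The last row responds to the challenge in \cite[Section 5.3]{PZ} of improving the estimates for $q>r$. Our three bounds need no gap between $\sigma_\rho(A)$ and $\sigma_{\rho+1}(A)$. The last two assume that $U$ and $V$ are independent.

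\subsection{Some related works}

Sifuentes, Gimbutas and Greengard \cite{SGG} applied Gaussian additive preprocessing to singular linear systems. Shah and Silwal \cite{SS} proved a bound of order $nr/\sigma_\rho(A)$ on $\|C^{-1}\|$ for Gaussian factors, $q=r$, and $\rank A=\rho$. They also showed that a rank-one sign perturbation can fail with constant probability, and concluded that subgaussian factors call for assumptions on the input. Our results show that for width $q$ all such obstructions together have probability at most $\Gamma e^{-cq}$. The perturbations of \cite{CDDR26} use little randomness, but they are not of low rank.

For $F=I$ and $B=O$, Theorem \ref{main} is the theorem of Rudelson and Vershynin \cite{RV09}. For $F=I$ and $q=r$ it is due to Jain, Sah and Sawhney \cite{JSS}. Letwin and Polavarapu \cite{LP} treat products with a square invertible deterministic factor. For an arbitrary subspace, the bounds of Gaussian order known to us require $q\ge(1+\theta)r$ for a fixed $\theta>0$; see \cite{CDDR24} and the references therein.

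Our proof follows the plan of \cite{RV08,RV09}. From these papers we take compressible vectors, least common denominators, the reduction to a small matrix, and the idea of decoupling its norm from a small ball event. Adapting nets to a large shift is an idea of \cite{JSS}. Two steps require new arguments.
\begin{itemize}
\item The usual nets count sparse vectors and integer points in $\mathbb R^n$, and they are too large when $n\gg r$. We count only inside the range of $F$, by means of a Gaussian width (Lemmas \ref{width} and \ref{kernel}).
\item The columns of $XF$ are dependent, and so the column distances of \cite{RV09} are not available for $q>r$. We work with rows and with a whole subspace of approximate left null vectors (Section \ref{sproof}).
\end{itemize}

\subsection{Organization of the paper}

Part I (Sections \ref{saug}--\ref{sdual}) deduces the estimates for preprocessing from Theorem \ref{main}. Part II (Sections \ref{snull} and \ref{sproof}) proves that theorem. Part III (Sections \ref{slim} and \ref{sconc}) discusses sharpness and open problems. The Appendix states the known results that we use.

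\subsection{Some basic definitions}

$\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. $\mathcal R(M)$ and $M^+$ are the range and the Moore--Penrose inverse of $M$. For an $a\times b$ matrix, $\sigma_{\min}=\sigma_{\min\{a,b\}}$. A {\em frame} is a matrix with orthonormal columns. Whenever we bound $\|M^+\|$ from above, we also claim that $M$ has full rank.

\bigskip
{\Large\bf\em PART I: Augmentation and Additive Preprocessing}

\section{Analysis of Subgaussian Augmentation}\label{saug}

In this section and the next, $A$ is a fixed $m\times n$ matrix, $\|A\|\le1$, and $\rho$ is any index such that $\sigma=\sigma_\rho(A)>0$. The parameters $t,u\ge1$ are arbitrary. We allow a scaling factor $\lambda$; the setting of \cite{PZ} is $\lambda=1$.

\subsection{Western and northern augmentation}

\begin{theorem}\label{west}
Let $q\ge r=m-\rho\ge1$ and $d=q-r+1$. Let $U$ be an $m\times q$ $\xi$-matrix and $K=(\lambda U~|~A)$, where $\lambda\ge(m+q)^{-1/2}$. With probability at least $1-t^{-d}-\Gamma e^{-cq}$,
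$$\|K\|\le\Gamma\lambda\sqrt{m+q}\quad{\rm and}\quad\|K^+\|\le\Gamma t\omega,\quad{\rm for}~~\omega=\frac{\sqrt{q(m+q)}}{d\,\sigma}.$$
On the same event $\|K^+\|_F\le\Gamma t\omega\sqrt q$. All this remains true for $U=S^TU'$, where $S$ is a fixed frame with $m$ columns and $U'$ is a $\xi$-matrix.
\end{theorem}

\begin{proof}
Let $F$ consist of the $r$ trailing left singular vectors of $A$. Apply Theorem \ref{main}, with the frame $F$ or $SF$, and Fact \ref{norm}(a). With the stated probability,
$$\tau:=\sigma_r(U^TF)\ge\frac d{\Gamma t\sqrt q}\quad{\rm and}\quad\|U\|\le\Gamma\sqrt{m+q}.$$
Write a unit vector as $y=Fa+y'$ with $F^Ty'=0$, and let $\eta=\|K^Ty\|$. Then $\sigma\|y'\|\le\|A^Ty\|\le\eta$ and $\tau\|a\|\le\eta/\lambda+\|U\|\,\|y'\|$. Since $\sigma\le1$ and $\omega\ge1/\sigma$,
$$1\le\|y'\|+\|a\|\le\frac\eta\sigma\Big(1+\frac{1/\lambda+\|U\|}{\tau}\Big)\le\Gamma t\omega\eta.$$
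This bounds $\|K^+\|$. Finally $\sigma_\rho(K)\ge\sigma$, so that $\|K^+\|_F\le\sqrt m/\sigma+\sqrt r\,\|K^+\|$, and $\sqrt m/\sigma\le\omega\sqrt q$.
\end{proof}

Transposition gives the result for northern augmentation. It supports the approximation of trailing singular spaces proposed in \cite[Section 3]{PZ}.

\begin{corollary}
Let $m\ge n$, $q\ge r=n-\rho\ge1$, and $d=q-r+1$. For an $n\times q$ $\xi$-matrix $V$, write $\widehat K=(V~|~A^T)^T$, and let $Y$ consist of the first $q$ columns of $\widehat K^+$. With probability at least $1-t^{-d}-\Gamma e^{-cq}$, every unit vector $x$ in the span of the $r$ trailing right singular vectors of $A$ satisfies
$$\dist(x,\mathcal R(Y))\le\Gamma t\,\frac{\sqrt{q(n+q)}}d\,\frac{\sigma_{\rho+1}(A)}{\sigma_\rho(A)}.$$
\end{corollary}

\begin{proof}
Apply Theorem \ref{west} to $A^T$. Then $x=\widehat K^+\widehat Kx$, and hence $\|x-YV^Tx\|\le\|\widehat K^+\|\,\|Ax\|$.
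\end{proof}

\subsection{Northwestern augmentation}

By transposing, we may assume that the augmented matrix has no more rows than columns.

\begin{theorem}\label{nw}
Define $q,r,d,\omega$ as in Theorem \ref{west}, and let $1\le s\le p=n+q-m$. Let $U,V,W$ be independent $\xi$-matrices of sizes $m\times q$, $n\times s$, $s\times q$. With probability at least $1-t^{-d}-u^{-(p-s+1)}-\Gamma e^{-c\min\{p,q\}}$,
$$\left\|\begin{pmatrix}W&V^T\\U&A\end{pmatrix}^+\right\|\le\Gamma tu\,\omega\,\frac{\sqrt{p(p+q)}}{p-s+1}.$$
\end{theorem}

\begin{proof}
Fix $U$ such that $P=(U~|~A)$ satisfies the bounds of Theorem \ref{west}. Let the frame $F$ span the $p$-dimensional null space of $P$, and write $X=(W~|~V^T)$. By Theorem \ref{main} and Fact \ref{norm}(b), with probability at least $1-u^{-(p-s+1)}-\Gamma e^{-cp}$,
$$\|(XF)^+\|\le\frac{\Gamma u\sqrt p}{p-s+1}\quad{\rm and}\quad\|XP^+\|\le\Gamma t\omega\sqrt{p+q}.$$
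For all $b_1,b_2$, the vector $z=P^+b_2+F(XF)^+(b_1-XP^+b_2)$ solves $Xz=b_1$, $Pz=b_2$. This defines a right inverse with the claimed norm bound, and the Moore--Penrose inverse has the least norm among right inverses.
\end{proof}

\section{Analysis of Subgaussian Additive Preprocessing}\label{sadd}

\begin{theorem}\label{add}
Let $m\ge n$ and $r=n-\rho\ge1$. Let $U$ and $V$ be $\xi$-matrices of sizes $m\times q$ and $n\times q$, and let $C=A+\lambda UV^T$, where $\lambda\ge(nq)^{-1/2}$.

(i) Let $U$ and $V$ be independent, $r\le q\le n$, and $d=q-r+1$. With probability at least $1-t^{-d}-u^{-1}-\Gamma e^{-cq}$,
$$\|C^+\|\le\Gamma tu\,\frac{q\sqrt{nq}}{d\,\sigma}.$$

(ii) Let $U$ and $V$ be independent and $q\ge n$. With probability at least $1-t^{-(q-n+1)}-u^{-1}-\Gamma e^{-cn}$,
$$\|C^+\|\le\Gamma tu\,\frac{\sqrt{nq}}{\lambda(q-n+1)}.$$

(iii) Let $q=r$, and allow any dependence between $U$ and $V$. With probability at least $1-2/t-\Gamma e^{-cq}$,
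$$\sigma_n(C)\ge\frac{\sigma}{\Gamma t^2nr}-\sigma_{\rho+1}(A).$$
\end{theorem}

\begin{proof}
Choose an $m\times n$ frame $S$ whose range contains $\mathcal R(A)$. Then $\sigma_n(C)\ge\sigma_n(S^TC)$, and $S^TA$ has the same singular values as $A$. Replace $A,U,C$ by $S^TA,S^TU,S^TC$. Now $A$ is square, and $U^T$ is the product of a $\xi$-matrix and a frame.

Write $l=\min\{n,q\}$ and $h=\max\{n,q\}$. Apply Theorem \ref{main} to $U^T$ with $\epsilon=0$. Apply it again, with a small constant $\epsilon$, after cutting the shorter side of $U^T$ to the length $\lceil l/2\rceil$. With probability at least $1-\Gamma e^{-ch}$ we obtain
\begin{equation}\label{half}
\rank U=l\quad{\rm and}\quad\sigma_{\lceil l/2\rceil}(U)\ge c\sqrt h.
\end{equation}
In this case at most $l/2$ singular values of $U^+/\lambda$ exceed $\sqrt l/c$. Hence any $l\times l$ matrix whose singular values are bounded by those of $U^+/\lambda$ is admissible, after $L$ is replaced by a larger constant.

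(i) Fix $U$ such that (\ref{half}) holds and $P=(\lambda\sqrt q\,U~|~A)$ satisfies the bounds of Theorem \ref{west}. The null space of $P$ has dimension $q$. Since $U$ has full column rank, this space consists of the vectors $\binom{Ga}{Fa}$, $a\in\mathbb R^q$, for an $n\times q$ frame $F$ and $\sqrt q\,G=-U^+AF/\lambda$. Thus $\sqrt q\,G$ is admissible.

Write $P^+=\binom{P_1}{P_2}$, where $P_1$ has $q$ rows, and $Z=V^TF-\sqrt q\,G$. By Theorem \ref{main} and Fact \ref{norm}(b), with probability at least $1-1/u-\Gamma e^{-cq}$,
$$\|Z^{-1}\|\le\Gamma u\sqrt q\quad{\rm and}\quad\|V^TP_2\|\le\Gamma t\omega\sqrt q.$$
Given $b$, define
$$a=Z^{-1}(\sqrt q\,P_1-V^TP_2)b,\qquad w=P_1b+Ga,\qquad x=P_2b+Fa.$$
Then $\lambda\sqrt q\,Uw+Ax=b$ and $\sqrt q\,w=V^Tx$. Therefore $Cx=b$ and $\|x\|\le\Gamma tuq\omega\|b\|$. It remains to note that $\omega\le\sqrt{2nq}/(d\sigma)$.

(ii) Fix $U$ satisfying (\ref{half}), and write $U=RF^T$ for a $q\times n$ frame $F$ and a nonsingular $R$. Then
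$$C^T=\lambda\,(VF+A^TR^{-T}/\lambda)\,R^T,$$
and the shift is admissible. By Theorem \ref{main}, the matrix in parentheses has an inverse of norm at most $\Gamma u\sqrt n$, with probability at least $1-1/u-\Gamma e^{-cn}$. The same theorem, applied to $U^T$, gives $\|R^{-1}\|\le\Gamma t\sqrt q/(q-n+1)$ with probability at least $1-t^{-(q-n+1)}-\Gamma e^{-cq}$.

(iii) Truncate the SVD of $A$ to rank $\rho$. This changes $\sigma_n(C)$ by at most $\sigma_{\rho+1}(A)$. Write the truncation as $A_1A_2^T$, where both $n\times\rho$ factors have the singular values $\sqrt{\sigma_j(A)}$. Then
$$A_1A_2^T+\lambda UV^T=(\sqrt\lambda\,U~|~A_1)(\sqrt\lambda\,V~|~A_2)^T.$$
Since $\sqrt\lambda\ge(n+q)^{-1/2}$, Theorem \ref{west} bounds the inverse of each square factor by $\Gamma t\sqrt{nr/\sigma}$. Add the two failure probabilities.
\end{proof}

\begin{remark}
Let $m=n$ and $\lambda=(nq)^{-1/2}$ in part (i). By Fact \ref{norm}(a), $\|C\|\le\Gamma\sqrt{n/q}$ outside an event of probability $2e^{-cn}$. The bound on the condition number is then $\Gamma tu\,nq/(d\sigma)$, which is at most $\Gamma tu\,n/\sigma$ for $q\ge2r$.
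\end{remark}

\section{Dual Augmentation and Dual Additive Preprocessing}\label{sdual}

Now the preprocessors are fixed and the input is random, as in \cite[Sections 6.3--6.5]{PZ}. The exceptional probability is exponentially small in the rank $\rho$ of the input, and so the result is useful even for nullity 1.

\begin{theorem}
Let $A=\bar U\bar V^T$, where $\bar U$ and $\bar V$ are $\xi$-matrices of sizes $m\times\rho$ and $n\times\rho$, with any dependence between them, and $\rho\le\min\{m,n\}$. Let $U$ be a fixed $m\times q$ matrix of rank $q\ge1$ with $\|U\|\le1$. Let $t,u\ge1$.

(i) Let $q<m$ and $d=q+\rho-m+1\ge1$. With probability at least $1-t^{-d}-u^{-(n-\rho+1)}-\Gamma e^{-c\rho}$,
$$\|(U~|~A)^+\|\le\Gamma tu\,\|U^+\|\,\frac{\sqrt{m\rho}}d\,\max\Big\{1,\frac{\sqrt n}{n-\rho+1}\Big\}.$$

(ii) Let $m=n$ and $q=n-\rho$, and let $V$ satisfy the same assumptions as $U$. With probability at least $1-2/t-\Gamma e^{-c\rho}$, both matrices
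$$C=A+UV^T\quad{\rm and}\quad K=\begin{pmatrix}O&V^T\\U&A\end{pmatrix}$$
have inverses of norm at most $\Gamma t^2n\rho\,\|U^+\|\,\|V^+\|$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{west} to $P=(U~|~\bar U)$, with $U$ as the input and $\bar U$ as the random block. It gives $\|P^+\|\le\Gamma t\|U^+\|\sqrt{m\rho}/d$.

For (i), note that $(U~|~A)=P\diag(I_q,\bar V^T)$, and bound $\|\bar V^+\|$ by Theorem \ref{main}.

For (ii), we have $d=1$, and the analogous bound holds for $Q=(V~|~\bar V)$. Now $C=PQ^T$ and $K=\diag(I_q,P)\,\Pi\,\diag(I_q,Q^T)$, where the permutation $\Pi$ swaps the first two groups of $q$ coordinates.
\end{proof}

\bigskip
{\Large\bf\em PART II: A Subgaussian Matrix on a Subspace}

\section{The Structure of Null Vectors}\label{snull}

Throughout Part II we assume that $h$ exceeds a large constant. Otherwise the probability estimates that contain the term $\Gamma e^{-ch}$ are trivial.

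\subsection{Compressible vectors in a subspace}

\begin{definition}
For $0<\gamma<1$, a vector of norm at most 1 is {\em $\gamma$-compressible} if it lies within distance $\gamma$ of a vector with at most $\gamma^4h$ nonzero coordinates.
\end{definition}

Sparsity is measured against $h$, whatever the length of the vector.

\begin{lemma}\label{width}
Let $F$ be a frame with at most $h$ columns, and let $\mathcal T$ be a set of vectors $z$ such that $Fz$ is $\gamma$-compressible. For every $\tau>0$, the set $\mathcal T$ contains a $\tau$-net of at most $\exp(\Gamma_0\gamma^2h/\tau^2)$ points, where $\Gamma_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector. The coordinates of $Fg$ have variances at most 1, which sum to at most $h$. Hence $\E\|Fg\|_4^4\le3h$.

For $z\in\mathcal T$ there is a set of at most $\gamma^4h$ coordinates outside which $Fz$ has norm at most $\gamma$. H\"older's inequality on this set gives
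$$\langle g,z\rangle=\langle Fg,Fz\rangle\le(\gamma^4h)^{1/4}\|Fg\|_4+\gamma\|g\|.$$
Thus $\E\sup_{z\in\mathcal T}\langle g,z\rangle\le3\gamma\sqrt h$. Apply Fact \ref{nets}(a).
\end{proof}

The next lemmas concern a shift $B$ that has $a$ rows and satisfies
\begin{equation}\label{tame}
B=B_0+B_1,\qquad\|B_0\|\le L\sqrt h,\qquad\rank B_1\le a-\frac h{2L}.
\end{equation}

\begin{lemma}\label{comp}
There is $\gamma\in(0,1)$, depending only on $L$, with the following property. Let $M=F_1^TXF_2+B$, where $X$ is a $\xi$-matrix, the frames $F_1,F_2$ have at most $h$ columns, and $B$ satisfies (\ref{tame}). With probability at least $1-\Gamma e^{-ch}$, we have $\|Mz\|\ge\gamma\sqrt h$ for all unit vectors $z$ such that $F_2z$ is $\gamma$-compressible.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto $\mathcal R(B_1)^\perp$. Its rank is at least $h/(2L)$. By Fact \ref{norm}(a), $\|\Pi M\|\le\Gamma'\sqrt h$ with probability at least $1-e^{-ch}$. For a fixed unit vector $z$, Fact \ref{hw} with $Q=\Pi F_1^T$ gives
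$$\Prob\{\|\Pi Mz\|<c'\sqrt h\}\le2e^{-c''h}.$$
Here $\Gamma',c',c''$ depend only on $L$. Put $\tau=c'/(2\Gamma')$. If $\gamma\le c'/2$ is small enough, then by Lemma \ref{width} the vectors $z$ in question have a $\tau$-net of at most $e^{c''h/2}$ points. The union bound over the net shows that, with the stated probability, $\|\Pi Mz\|\ge c'\sqrt h/2$ for all of them.
\end{proof}

From now on $\gamma$ is this constant.

\subsection{Least common denominators}

Let $\alpha\in(0,1)$ be a constant to be chosen in Lemma \ref{kernel}. Until it is chosen, no constant depends on it. Following \cite{RV09}, for a unit vector $x\in\mathbb R^n$ write
$$D(x)=\inf\{\theta>0:~\dist(\theta x,\mathbb Z^n)<\min\{\gamma\theta,\alpha\sqrt h\}\}.$$
An integer vector $w$ has at most $\|w\|^2$ nonzero coordinates, and $\|\theta x-w\|<\gamma\theta$ implies $\|w\|\le2\theta$. Therefore
\begin{equation}\label{dlow}
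D(x)\ge\gamma^2\sqrt h/2\quad\text{unless $x$ is $\gamma$-compressible.}
\end{equation}

\begin{lemma}\label{char}
Let $\phi(s)=\E e^{2\pi is\xi}$ and $\psi=(1+|\phi|)/2$, so that $|\phi|\le\psi$. There are constants $c_1\le1$ and $\Gamma_1$ such that, for a unit vector $x$ and any vector $y$ with $\Gamma_1\|y\|<D(x)$,
$$\prod_{i,j}\psi(y_ix_j)\le\exp\big(-c_1\min\{\gamma^2\|y\|^2,\alpha^2h\}\big).$$
\end{lemma}

\begin{proof}
Let $\bar\xi$ be the difference of two independent copies of $\xi$. It has variance 2 and a bounded fourth moment. By the Paley--Zygmund and Markov inequalities, $\Prob\{1\le|\bar\xi|\le\Gamma_1\}\ge c_1$ for suitable constants. Let $\zeta$ be $|\bar\xi|$ conditioned on this event. Since $1-\cos2\pi v\ge8\dist(v,\mathbb Z)^2$,
$$1-\psi(s)\ge\tfrac14(1-|\phi(s)|^2)=\tfrac14\E(1-\cos2\pi s\bar\xi)\ge c_1\E\dist(s\zeta,\mathbb Z)^2.$$
Hence the product is at most $\exp(-c_1\sum_i\E\dist(\zeta y_ix,\mathbb Z^n)^2)$. As $|y_i|\le\zeta|y_i|<D(x)$, the sum is at least $\sum_i\min\{\gamma^2y_i^2,\alpha^2h\}\ge\min\{\gamma^2\|y\|^2,\alpha^2h\}$.
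\end{proof}

Let $X$ be a $\xi$-matrix with $a$ rows and let $b$ be a fixed vector. By Lemma \ref{char} and Fact \ref{esseen}(a) in dimension 1, each coordinate of $Xx+b$ lies in $[-\tau,\tau]$ with probability at most $\Gamma(\tau+e^{-c_1\alpha^2h})$, provided that $\tau\ge2\Gamma_1/D(x)$. Fact \ref{esseen}(b) now gives
\begin{equation}\label{ball}
\Prob\{\|Xx+b\|\le\tau\sqrt a\}\le(\Gamma\tau)^a\quad{\rm for}~~\tau\ge\max\{2\Gamma_1/D(x),\,e^{-c_1\alpha^2h}\}.
\end{equation}

\subsection{Null vectors have large denominators}

\begin{lemma}\label{kernel}
There are $\alpha,c_*>0$, depending only on $L$, with the following property. Let $M=XF+B$, where $X$ is an $a\times n$ $\xi$-matrix, $F$ is an $n\times r$ frame, $r\le h$, $k=r-a\ge1$, and $B$ satisfies (\ref{tame}). With probability at least $1-\Gamma e^{-ch}$, every unit vector $z$ with $Mz=0$ satisfies
$$D(Fz)\ge c_*\sqrt h\,e^{c_*h/k}.$$
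\end{lemma}

\begin{proof}
Define the norm $|z|=\|z\|+\|B_1z\|/\sqrt h$. Let $\mathcal E$ be the event that $\|XF\|\le\Gamma\sqrt h$ and the conclusion of Lemma \ref{comp} holds for $M$. Its probability is at least $1-\Gamma e^{-ch}$. On $\mathcal E$ we have $\|Mv\|\le\Gamma\sqrt h\,|v|$ for all $v$. Moreover, every unit null vector $z$ satisfies $D(Fz)\ge\gamma^2\sqrt h/2$ by (\ref{dlow}), and $|z|\le\Gamma_2$ for a constant $\Gamma_2$ because $B_1z=-(XF+B_0)z$.

Let $0<\beta\le\gamma$, and put
$$\delta=\beta^2\sqrt h/2,\qquad\alpha=\beta^3/4,\qquad c_2=c_1\alpha^2/2.$$
Thus $2\alpha\sqrt h=\beta\delta$. The constants $\Gamma$ below do not depend on $\beta$. Fix $D$ such that $\gamma^2\sqrt h/2\le D\le\delta e^{c_2h/k}$, and consider the deterministic set
$$\mathcal S_D=\{z:~\|z\|=1,~|z|\le\Gamma_2,~D\le D(Fz)<2D\}.$$
For $z\in\mathcal S_D$ choose $\theta_z\in[D,2D)$ such that $v_z=\theta_zz$ satisfies $\dist(Fv_z,\mathbb Z^n)<\alpha\sqrt h$. We partition $\mathcal S_D$ in three stages.

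1. We have $|v_z|\le2\Gamma_2D$ and $\delta\le D$. By Fact \ref{nets}(b), we can form at most $(\Gamma D/\delta)^r$ classes within which $|v_z-v_{z'}|\le\delta$.

2. Fix a member $z_0$ of a class. For any member $z$, the vector $F(v_z-v_{z_0})$ lies within $\beta\delta$ of an integer vector. That integer vector has norm at most $2\delta$, and so it has at most $\beta^4h$ nonzero coordinates. Thus $F(v_z-v_{z_0})/\delta$ is $\beta$-compressible. By Lemma \ref{width}, with both parameters equal to $\beta$, the class splits into at most $e^{\Gamma_0h}$ parts within which $\|v_z-v_{z'}\|\le2\beta\delta$.

3. The vectors $B_1(v_z-v_{z_0})/\sqrt h$ lie in a ball of radius $\delta$ in $\mathcal R(B_1)$. So each part splits into at most $(3/\beta)^{\rank B_1}$ cells within which $|v_z-v_{z'}|\le4\beta\delta$.

Write $\tau=\beta\delta/D$. If $z$ and $z'$ share a cell, then
$$\theta_z(z-z')=v_z-v_{z'}+(\theta_{z'}-\theta_z)z'\quad{\rm and}\quad|\theta_{z'}-\theta_z|\le\|v_z-v_{z'}\|,$$
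and hence $|z-z'|\le\Gamma\tau$. Choose a representative $z'$ in every cell. If $\mathcal E$ holds and the cell contains a null vector, then $\|Mz'\|\le\Gamma\tau\sqrt h\le\Gamma\tau\sqrt{2La}$.

For large $h$ we have $\tau\ge2\Gamma_1/D$ and $\tau\ge\beta e^{-c_2h}\ge e^{-c_1\alpha^2h}$, so (\ref{ball}) applies to $x=Fz'$. Therefore the probability that $\mathcal E$ holds and $\mathcal S_D$ contains a null vector is at most
$$\Gamma^h\Big(\frac D\delta\Big)^r\beta^{-\rank B_1}\Big(\frac{\beta\delta}D\Big)^a\le\Gamma^h\beta^{h/(2L)}\Big(\frac D\delta\Big)^k\le\big(e\Gamma\beta^{1/(2L)}\big)^h.$$
Choose $\beta$ so that this is at most $e^{-h}$. Sum over the $O(h)$ values $D=2^j\gamma^2\sqrt h/2$ in the allowed range, and take $c_*=\min\{\beta^2/2,c_2\}$.
\end{proof}

From now on $\alpha$ and $c_*$ are fixed.

\section{Estimation of the Smallest Singular Value}\label{sproof}

\subsection{A small matrix with an arbitrary shift}

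\begin{lemma}\label{small}
Let $X$ be an $a\times n$ $\xi$-matrix, $H$ an $n\times k$ frame, and $B$ any fixed $a\times k$ matrix. Write $N=\max\{a,k\}$ and $d=|a-k|+1$. Assume that $N\le h$ and that $D(x)\ge D_*:=c_*\sqrt h\,e^{c_*h/k}$ for all unit vectors $x\in\mathcal R(H)$. Then, for all $\epsilon\ge0$,
$$\Prob\{\sigma_{\min}(XH+B)\le\epsilon\sqrt N\}\le\Gamma^N(\epsilon^d+e^{-chd/N}).$$
\end{lemma}

\begin{proof}
Let $\tau=\max\{\epsilon,\,\Gamma_1\sqrt N/D_*,\,e^{-c_1\alpha^2h/N}\}$. Then $\tau\le\max\{\epsilon,\Gamma e^{-ch/N}\}$. It is enough to prove the bound $\Gamma^N\tau^d$, and we may assume that $\tau\le1$.

Write $Z=XH$. If $a<k$, transpose both $Z$ and $B$. Now they have the size $N\times(N-d+1)$.

{\em A fixed vector.} Let $1/4\le\|w\|\le1$. Choose a set $\Omega$ of positions in $X$, including each one independently with probability $1/2$. Write $Z=Z'+Z''$, where $Z'$ comes from the entries in $\Omega$ and $Z''$ from the others. Given $\Omega$, these two matrices are independent.

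For every $\theta\in\mathbb R^N$ we have $\langle\theta,Zw\rangle=y^TXx$ for a unit vector $x\in\mathcal R(H)$ and a vector $y$ of norm $\|\theta\|\,\|w\|$, neither of which depends on $X$. This holds whether or not we transposed. Given $\Omega$, the characteristic function of $Z'w$ at $\theta$ has the modulus $\prod_{(i,j)\in\Omega}|\phi(y_ix_j)|$. Its average over $\Omega$ is $\prod_{i,j}\psi(y_ix_j)$. By Lemma \ref{char}, this is at most $e^{-c\|\theta\|^2}+e^{-c_1\alpha^2h}$ in the ball $\|\theta\|\le\sqrt N/(2\tau)$. That ball has volume at most $(\Gamma/\tau)^N$, and so Fact \ref{esseen}(a) yields
$$\E_\Omega\sup_b\Prob\{\|Z'w-b\|\le2\tau\sqrt N\mid\Omega\}\le(\Gamma\tau)^N+\Gamma^Ne^{-c_1\alpha^2h}\le2(\Gamma\tau)^N.$$

For an integer $j\ge1$, let $\mathcal E_j$ be the event that $j-1\le\|Z\|/\sqrt N<j$. On $\mathcal E_j$, one of $Z'$ and $Z''$ has norm at least $(j-1)\sqrt N/2$. By symmetry we may assume that it is $Z''$, at the cost of a factor 2. Condition on $\Omega$ and $Z''$, and use Fact \ref{norm}(a), which is uniform in $\Omega$. We obtain
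\begin{equation}\label{dec}
\Prob\{\mathcal E_j~{\rm and}~\|(Z+B)w\|\le2\tau\sqrt N\}\le(\Gamma\tau)^Ne^{-cj^2N}.
\end{equation}
For the bounded range of $j$ not covered by Fact \ref{norm}(a), we enlarge $\Gamma$.

{\em All vectors.} Define the Euclidean norm $|w|_j=(\|w\|^2+\|Bw\|^2/(j^2N))^{1/2}$. By Fact \ref{nets}(c), its unit sphere has a $\tau/(8j)$-net of at most $(\Gamma j)^N\tau^{-(N-d)}$ points.

Suppose that $\mathcal E_j$ holds and $\|(Z+B)v\|\le\tau\sqrt N\|v\|$, where $|v|_j=1$. Then $\|Bv\|\le2j\sqrt N\|v\|$, and hence $\|v\|\ge1/\sqrt5$. The nearest net point $w$ satisfies $1/4\le\|w\|\le1$ and
$$\|(Z+B)w\|\le\tau\sqrt N+2j\sqrt N\,|w-v|_j\le2\tau\sqrt N.$$
By (\ref{dec}), the probability in the lemma is at most $\Gamma^N\tau^d\sum_{j\ge1}(je^{-cj^2})^N$. The last sum is at most $\Gamma^N$.
\end{proof}

\subsection{Restriction of a subspace to a few coordinates}

The next lemma is a version of the small ball method of \cite{KM}.

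\begin{lemma}\label{restr}
Let $\Lambda=(18/\gamma^4)^2$ and $\Lambda d\le q\le h$. Let $\mathcal Y\subset\mathbb R^q$ be a subspace of dimension at most $d$ that has no $\gamma$-compressible unit vectors. Let $J$ contain each index independently with probability $p=\Lambda d/q$. Then, with probability at least $1/2$,
\begin{equation}\label{goodJ}
\Lambda d/2\le|J|\le2\Lambda d\quad{\rm and}\quad\|y_J\|\ge\sqrt{d/h}\,\|y\|~~{\rm for~all}~y\in\mathcal Y.
\end{equation}
\end{lemma}

\begin{proof}
A unit vector $y\in\mathcal Y$ has at most $\gamma^4h$ coordinates of modulus above $1/(\gamma^2\sqrt h)$. The squares of its other coordinates sum to more than $\gamma^2$. Hence $\|y\|_1\ge\gamma^4\sqrt h$.

By Fact \ref{sym} and Markov's inequality, with probability at least $3/4$ all such vectors satisfy
$$\|y_J\|_1\ge p\gamma^4\sqrt h-16\sqrt{pd}\ge(\gamma^4\Lambda-16\sqrt\Lambda)\frac d{\sqrt q}=\frac{2\sqrt\Lambda\,d}{\sqrt q}.$$
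By Chebyshev's inequality, the bounds on $|J|$ hold with probability at least $3/4$. Finally use $\|y_J\|\ge\|y_J\|_1/\sqrt{|J|}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Write $M=XF+B$ and $l=\min\{q,r\}=h-d+1$. Let $c_0$ be a sufficiently small constant.

\medskip
{\em Case 1: $d\le c_0h$.} We may assume that $\epsilon<\gamma$. For small $c_0$ we have $3\Lambda d\le l$ and $l/L-2\Lambda d\ge h/(2L)$. Therefore (\ref{tame}) holds for $B^T$, and also for $B$ with any $2\Lambda d$ or fewer rows removed.

Let $\mathcal A$ be the event that $\sigma_l(M)\le\epsilon d/\sqrt h$ and that $\|M^Ty\|\ge\gamma\sqrt h$ for all $\gamma$-compressible unit vectors $y$. By Lemma \ref{comp}, applied to $M^T=F^TX^TI_q+B^T$, it is enough to estimate $\Prob(\mathcal A)$.

For every set $J$ of rows with $\Lambda d/2\le|J|\le2\Lambda d$, write
$$k=|J|+r-q\ge1\quad{\rm and}\quad N=\max\{|J|,k\},\quad\text{so that}~~d\le N\le3\Lambda d.$$
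Let $M_J$ and $M_{J^c}$ consist of the rows in $J$ and outside $J$. The matrix $M_{J^c}$ has the size $(r-k)\times r$. Choose an $r\times k$ frame $H_J$ in its null space, as a measurable function of $M_{J^c}$.

On $\mathcal A$, the left singular vectors of $M$ numbered $l,\dots,q$ span a space $\mathcal Y$ of dimension $q-l+1\le d$ on which $\|M^Ty\|\le\epsilon d\|y\|/\sqrt h$. This space has no $\gamma$-compressible unit vectors. Draw $J$ as in Lemma \ref{restr}, independently of $X$. If (\ref{goodJ}) holds, then for all $y\in\mathcal Y$
$$\|(M_JH_J)^Ty_J\|=\|H_J^TM^Ty\|\le\epsilon\sqrt d\,\|y_J\|.$$
The vectors $y_J$ fill a space of dimension $q-l+1=|J|-\min\{|J|,k\}+1$. By the minimax principle, $\sigma_{\min}(M_JH_J)\le\epsilon\sqrt N$. Consequently
$$\Prob(\mathcal A)\le2\max_J\Prob\{\sigma_{\min}(M_JH_J)\le\epsilon\sqrt N\},$$
where the maximum is over the deterministic sets $J$ of the allowed sizes.

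Fix such a set. By Lemma \ref{kernel}, applied to $M_{J^c}$, the frame $H=FH_J$ satisfies the assumption of Lemma \ref{small} with probability at least $1-\Gamma e^{-ch}$. Condition on $M_{J^c}$, and apply that lemma to $M_JH_J=X_JH+B_JH_J$. Its parameter $d$ is our $d$, because $|J|-k=q-r$. We obtain
$$\Prob(\mathcal A)\le2\Gamma^{3\Lambda d}\big(\epsilon^d+e^{-ch/(3\Lambda)}\big)+\Gamma e^{-ch}.$$
These constants do not depend on $c_0$. For small $c_0$ this is the required bound.

\medskip
{\em Case 2: $d>c_0h$.} Since $d\le h$, it is enough to show that $\Prob\{\sigma_l(M)\le c\sqrt h\}\le\Gamma e^{-ch}$. Indeed, this covers $\epsilon\le c$, and for $\epsilon>c$ the theorem is trivial.

First let $l\le c_3h$, for a small constant $c_3<1$. Repeat the proof of Lemma \ref{comp} for whichever of $M$ and $M^T$ has $h$ rows. Take the whole shift as $B_1$, since its rank is at most $l$, and take a net of the whole unit sphere in $\mathbb R^l$. This net has at most $(3/\tau)^l\le e^{c''h/2}$ points, and the claim follows.

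Now let $l>c_3h$. Put $L'=L/\sqrt{c_3}$, and let $c_0'$ be the constant of Case 1 for $L'$. Delete rows or columns so that the longer side of $M$ has the length $l+d'-1$, where $d'=\lfloor\min\{c_0,c_0'\}\,l\rfloor\le d$. This does not increase $\sigma_l$. The new matrix has the same form as $M$, and its shift is admissible for $L'$. Apply Case 1 with a small constant $\epsilon$, and note that $d'\ge ch$. \qed

\bigskip
{\Large\bf\em PART III: Limitations and Summary}

\section{Can We Strengthen the Estimates?}\label{slim}

\begin{remark}
{\rm The exponential term is necessary.} Let $\xi=\pm1$ and $A^T(e_1+e_2)=0$. With probability $2^{-q}$ the first two rows of $U$ are opposite. Then the rows of $(\lambda U~|~A)$ are linearly dependent, and so are those of $A+\lambda UV^T$. For $q=1$ this is the obstruction of \cite[Lemma 3.7]{SS}.
\end{remark}

\begin{remark}
{\rm The order $\omega$ in Theorem \ref{west} is attained.} Let $A=\sigma\diag(I_\rho,O_{r,r})$ and $r\le q\le m/4$. Split a Gaussian matrix $U$ into its first $\rho$ rows $U_1$ and its last $r$ rows $U_0$. Choose a unit vector $a$ with $\|U_0^Ta\|=\sigma_r(U_0)$, and put $y=\binom{-(U_1^T)^+U_0^Ta}{a}$. Then $U^Ty=0$, and hence $\|K^+\|\ge\sigma_q(U_1)/(\sigma\,\sigma_r(U_0))$. Typically $\sigma_q(U_1)$ and $\sigma_r(U_0)$ have the orders $\sqrt m$ and $d/\sqrt q$.
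\end{remark}

\begin{remark}
{\rm Theorem \ref{west} fails for the subcirculant preprocessors of \cite[Section 6.2]{PZ}.} Let $A$ be the real $n\times n$ circulant orthogonal projector whose null space is spanned by the Fourier vectors of frequencies $|j|\le k$, where $3\le r=2k+1<n$. Let $U$ consist of the first $q\ge r$ columns of any circulant matrix. Its coordinates in these Fourier vectors form the $r\times q$ matrix $(g_je^{-2\pi ijs/n})_{j,s}$, $0\le s<q$, where $\sum_j|g_j|^2\le\|U\|^2$. Replacing the exponential by its Taylor polynomial of degree $r-2$ leaves a matrix of rank less than $r$. The remainder is at most $(2\pi kq/n)^{r-1}/(r-1)!\le(9q/n)^{r-1}$. Therefore
$$\sigma_n(U~|~A)\le\sqrt q\,(9q/n)^{r-1}\|U\|.$$
This reflects the known ill-conditioning of contiguous blocks of the Fourier matrix (cf. \cite{B22}).
\end{remark}

\section{Conclusions}\label{sconc}

Up to constant factors and an exponentially small probability, augmentation and additive preprocessing do not need the Gaussian law. Random signs support them for every input, at the minimal width $q=r$.

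Our results have several limits. We have not computed the constants, and the primal estimates say nothing for very small $q$, where the Gaussian ones still apply. We do not claim that Theorems \ref{nw} and \ref{add} have the optimal order. Dependent factors, such as $U=V$, are covered only for $q=r$. Finally, we do not know whether, for random signs and $q\ge r$, the term $\Gamma e^{-ch}$ in Theorem \ref{main} can be replaced by $(1/2+o(1))^q$.

\bigskip
{\bf\LARGE Appendix}
\appendix

\section{Some Known Estimates}

Below $X$ is a $\xi$-matrix. For a unit vector $x$, the coordinates of $Xx$ are independent, with mean 0, variance 1, and subgaussian norm $O(L)$.

\begin{fact}\label{hw}
{\rm\cite[Theorem 2.1 and Corollary 2.4]{RV13}.} For a fixed unit vector $x$, matrix $Q\ne O$, vector $b$, and $u\ge0$,
$$\Prob\{\|QXx\|>\|Q\|_F+u\|Q\|\}\le2e^{-cu^2},$$
$$\Prob\{\|QXx-b\|<\|Q\|_F/2\}\le2\exp(-c\|Q\|_F^2/\|Q\|^2).$$
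\end{fact}

\begin{fact}\label{norm}
(a) If the frames $F_1,F_2$ have at most $N$ columns and $u\ge\Gamma$, then $\Prob\{\|F_1^TXF_2\|\ge u\sqrt N\}\le e^{-cu^2N}$. This also holds if a fixed set of entries of $X$ is replaced by zeros.

(b) If $X$ has at most $N$ rows and $Q$ is fixed, then $\|XQ\|\le2\|Q\|_F+\Gamma\sqrt N\|Q\|$ with probability at least $1-e^{-N}$.
\end{fact}

\begin{proof}
(a) For unit vectors $y,z$, the variable $y^TF_1^TXF_2z$ has subgaussian norm $O(L)$. Take the union bound over two $1/4$-nets of at most $9^N$ points each. (b) Apply Fact \ref{hw} to $Q^TX^Tx$, for $x$ in a $1/2$-net of at most $5^N$ points.
\end{proof}

\begin{fact}\label{nets}
(a) {\rm Sudakov's inequality \cite[Theorem 3.18]{LT}.} If $\E\sup_{z\in\mathcal T}\langle g,z\rangle\le w$ for a standard Gaussian vector $g$, then $\mathcal T$ contains a $\tau$-net of at most $\exp(O(w^2/\tau^2))$ points.

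(b) For $0<\tau\le1$, the unit ball of an $N$-dimensional normed space is covered by $(3/\tau)^N$ balls of radius $\tau$.

(c) {\rm\cite[Proposition 2.1]{RV09}.} The unit sphere of an $N$-dimensional Euclidean space contains a $\tau$-net of at most $2N(1+2/\tau)^{N-1}$ points.
\end{fact}

\begin{fact}\label{esseen}
(a) {\rm Esseen's inequality \cite[Section 3]{RV09}.} For a random vector $S\in\mathbb R^N$ and $\tau>0$,
$$\sup_b\Prob\{\|S-b\|\le\tau\sqrt N\}\le(\Gamma\tau)^N\int_{\|\theta\|\le\sqrt N/\tau}\big|\E e^{2\pi i\langle\theta,S\rangle}\big|\,d\theta.$$

(b) {\rm Tensorization \cite[Lemma 2.2]{RV08}.} If $S_1,\dots,S_N$ are independent and $\Prob\{|S_i|\le\tau\}\le\kappa\tau$ for all $\tau\ge\tau_0$, then $\Prob\{\|S\|\le\tau\sqrt N\}\le(\Gamma\kappa\tau)^N$ for all $\tau\ge\tau_0$.
\end{fact}

\begin{fact}\label{sym}
Let $\mathcal Y\subset\mathbb R^q$ be a subspace, and let $J$ contain each index independently with probability $p$. Then
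$$\E\sup_{y\in\mathcal Y,\,\|y\|=1}\big|\,\|y_J\|_1-p\|y\|_1\big|\le4\sqrt{p\dim\mathcal Y}.$$
\end{fact}

\begin{proof}
By symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT}, the left side is at most $4\E\sup_y|\sum_{i\in J}\varepsilon_iy_i|$, for independent random signs $\varepsilon_i$. This supremum is the norm of the projection of $\sum_{i\in J}\varepsilon_ie_i$ onto $\mathcal Y$, whose mean square is $p\dim\mathcal Y$.
\end{proof}

\end{document}
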